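# The Limit of Semi-supervised Imputation under Arbitrary Missing Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-supervised imputation (SSI) fills in a covariate by harmonic extension on a graph that compares two subjects only on the variables both have recorded. We determine its large-sample limit for every family of missing patterns, whether or not the data are missing at random. The limit is governed by a minimum spanning tree of the pattern overlaps. The patterns fall into clusters, each with a depth that can be read from the design. The imputations in a cluster retain only its common variables. They are further smoothed by an elliptic operator at depth two, and they become constant above depth two, however small the missing rate. The theorem also covers reweightings of the pattern pairs by arbitrary powers of the bandwidth, and we characterize those that recover the conditional means. Under missing completely at random, the original weights do so only when a single pattern lacks the covariate and is contained in all the others. Changing the normalizing constant of the kernel gives consistency whenever the conditional means are identified, together with a uniform rate.

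**KEY WORDS**: Block-wise Missing; Continuum Limit; Graph Laplacian; Minimum Spanning Tree; Semi-supervised Imputation

## 1. INTRODUCTION

When data are merged from several sources, different subjects have different variables recorded. Similarity-based imputation must then compare incomplete records, and a common solution is to use the variables that the two records share. Lan, Chen, Zou and Tsai (2022) combined this comparison with the harmonic extension of Zhu et al. (2003). Their method, semi-supervised imputation (SSI), makes each missing value a weighted average of all other values in its column, including the other imputed ones.

The existing theory does not describe the effect of this exchange among incomplete subjects. Lan et al. (2022) bound the average signed imputation error. Their Condition (C4) requires every incomplete subject to put asymptotically all of its weight on subjects whose value is observed, and it fails for both pattern families used in their article (see Section 3). For fully observed inputs, Du et al. (2019) prove consistency when the unlabelled subjects are a vanishing fraction of the sample. We therefore ask: *to what function do the imputed values converge, and which observed variables does it use?*

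Much is known when all distances are measured in the same coordinates. Harmonic extension degenerates when labels are very scarce (Nadler et al., 2009), and Calder et al. (2023) locate the transition at a labelling rate of order $h^2$, where $h$ is the bandwidth. García Trillos et al. (2023) and Bungert and Slepčev (2025) treat unions of manifolds of different dimensions. These results do not cover SSI. Each pair of patterns has its own projection, so an edge is short in some coordinates and unrestricted in the others. Moreover, pairs sharing $k$ variables have average weight of order $h^k$. Several scales coexist, and the pairs that share the least weigh the most.

We obtain three results. First, we identify the limit for every pattern family and every power-law reweighting of the pattern pairs. The labelled fraction is fixed throughout, and any degeneracy is produced by the overlaps alone. Second, we give necessary and sufficient conditions for the limit to be the conditional mean, both under missing completely at random (MCAR) and under missing at random (MAR). Third, we show that replacing $K(\cdot/h)$ by $h^{-2}K(\cdot/h)$ repairs SSI under MCAR whenever repair is possible, and we bound the largest imputation error.

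The ordering of scales used below is familiar on finite graphs, from metastable Markov chains (Beltrán and Landim, 2011) and the power watershed (Couprie et al., 2011). Passing from kernel energies to Sobolev energies follows the approach of Bourgain et al. (2001) and García Trillos and Slepčev (2018). We prove the estimates we need directly.

Section 2 states the results, Section 3 works out three designs, and Section 4 discusses limitations. The conditions and proofs are in the supplementary material.

## 2. LIMIT THEORY FOR SEMI-SUPERVISED IMPUTATION

We introduce in turn the pattern hierarchy, the limit, and the consistent weights.

### *2.1. Weights and the pattern hierarchy*

Let $Z=(Z_0,\ldots,Z_p)=(Y,X_1,\ldots,X_p)\in[0,1]^{p+1}$. Let $D\ni0$ index the observed coordinates, and let $\mathcal D$ be the family of its possible values. Subjects $i=1,\ldots,n$ are independent copies $(D_i,Z_i)$, with coordinates $Z_{ik}$. Fix the covariate $X_j$ to be imputed. A pattern is *labelled* if it contains $j$ and *unlabelled* otherwise. Denote these two families by $\mathcal D_1$ and $\mathcal D_0$, and assume both are nonempty.

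For subjects with $D_i=S$ and $D_{i'}=T$, consider the weights

$$
a_{ii'}=c_{ST}\,h^{\gamma_{ST}}\prod_{k\in S\cap T}\frac1hK_k\Big(\frac{Z_{ik}-Z_{i'k}}h\Big). \tag{2.1}
$$

Here $c_{ST}=c_{TS}>0$ and $\gamma_{ST}=\gamma_{TS}\in\mathbb R$ are fixed, and $K_k$ is a symmetric density with variance $\sigma_k^2$. Set $\hat X_i=X_{ij}$ for labelled subjects. The imputations solve

$$
\sum_{i'=1}^n a_{ii'}(\hat X_i-\hat X_{i'})=0\quad\text{whenever }D_i\in\mathcal D_0. \tag{2.2}
$$

For positive kernels the solution is unique and lies in $[0,1]$. For other kernels, take any solution in $[0,1]$.

Using the kernel $c_kh^{-\alpha}K_k(\cdot/h)$ in each shared coordinate gives

$$
\gamma_{ST}=(1-\alpha)|S\cap T|,\qquad c_{ST}=\prod_{k\in S\cap T}c_k.
$$

We call these the *$\alpha$-weights*. The estimator (2.5) of Lan et al. (2022) has $\alpha=0$; a fixed ratio between their two bandwidths can be absorbed into $K_0$ and $c_0$. The usual density normalization has $\alpha=1$.

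For $S\in\mathcal D_0$, define its *level* by

$$
\ell(S)=\min\Big\{\max_{1\le r\le m}\gamma_{S_{r-1}S_r}:\ S_0=S,\ S_1,\ldots,S_m\in\mathcal D,\ S_m\in\mathcal D_1\Big\}.
$$

If the labelled patterns are merged into one root, this is the largest exponent on the path from $S$ to the root in a minimum spanning tree. Set $\ell=-\infty$ on $\mathcal D_1$. Concatenating paths gives

$$
\ell(S)\le\max\{\gamma_{ST},\ell(T)\}. \tag{2.3}
$$

The *level* and *gap* of a pair, with $S=T$ allowed, are

$$
\ell_{ST}=\max\{\ell(S),\ell(T)\},\qquad \delta_{ST}=\ell_{ST}-\gamma_{ST}.
$$

By (2.3), a positive gap implies $\ell(S)=\ell(T)$. Join two patterns when their gap is positive, and call the connected components of $\mathcal D_0$ *clusters*. A cluster $\mathcal C$ has

$$
\textit{core }\ I=\bigcap_{S\in\mathcal C}S\qquad\text{and}\qquad\textit{depth }\ \delta=\max_{S,T\in\mathcal C}\delta_{ST}.
$$

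These objects depend only on $\mathcal D$, $j$ and the exponents.

### *2.2. The limit*

Let $q_S$ be the density of the measure $P(D=S,Z_S\in\cdot)$. A family of functions $v_S(z_S)$, indexed by the patterns of level $\lambda$, is *admissible* if on each cluster of that level $v_S(z_S)=g(z_I)$ for a common function $g$, where

$$
g\in L^2\ \text{ if }\delta<2,\qquad g\in H^1\ \text{ if }\delta=2,\qquad g\text{ is constant if }\delta>2. \tag{2.4}
$$

Here $H^1$ is the Sobolev space on $(0,1)^I$. With integrals over $[0,1]^{S\cup T}$, define

$$
\mathcal J_{ST}(v)=\int(v_S-v_T)^2q_Sq_T,\qquad
\mathcal G_{ST}(v)=\sum_{k\in I}\sigma_k^2\int(\partial_kg)^2q_Sq_T,
$$

the latter for $S,T$ in one cluster. Summing over ordered pairs, put

$$
\mathcal E_\lambda(v)=\sum_{\ell_{ST}=\lambda,\ \delta_{ST}=0}c_{ST}\mathcal J_{ST}(v)
+\sum_{\ell_{ST}=\lambda,\ \delta_{ST}=2}c_{ST}\mathcal G_{ST}(v). \tag{2.5}
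$$

We construct $u=(u_S)$ recursively. Set $u_T(z)=z_j$ for $T\in\mathcal D_1$. Then take the finite levels in increasing order. At level $\lambda$, minimize $\mathcal E_\lambda$ over admissible families, with the lower levels held at $u$.

The conditions below require continuous positive densities, light-tailed kernels, $h\to0$ and $nh^{d^*}\to\infty$, where

$$
d^*=\max\big\{|S\cap T|+2\cdot\mathbf 1(\delta_{ST}\ge2):\ \delta_{ST}\ge0\big\}.
$$

**Theorem 1.** *Under Conditions (C1)–(C3) in Appendix A, each minimizer above exists and is unique, and*

$$
\frac1n\sum_{i:\,D_i\in\mathcal D_0}\big\{\hat X_i-u_{D_i}(Z_i)\big\}^2\to_p0.
$$

A random walk gives the intuition for (2.4). The value $\hat X_i$ is the expected first label reached by a walk started at $i$. The walk stays in a cluster of depth $\delta>0$ for about $h^{-\delta}$ steps. In that time it forgets the coordinates outside the core and moves the core coordinates by about $h^{1-\delta/2}$.

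Define the *donor patterns* of $S\in\mathcal D_0$ and their coefficients by

$$
\mathcal A_S=\{T\ne S:\gamma_{ST}\le\ell(S)\},\qquad b_{ST}=c_{ST}\mathbf 1(T\in\mathcal A_S).
$$

The set $\mathcal A_S$ is nonempty. If $\{S\}$ is a cluster of depth less than two, the first-order condition for (2.5) is

$$
u_S(z_S)=\frac{\sum_Tb_{ST}\int u_Tq_T\,dz_{T\setminus S}}{\sum_Tb_{ST}\int q_T\,dz_{T\setminus S}}. \tag{2.6}
$$

**Corollary 1.** *Assume (C1), use the $\alpha$-weights with $\alpha<1$, and let $O=\bigcap_{T\in\mathcal D}T$. If $S\in\mathcal D_0$ and $S\cap T=O$ for some pattern $T$, then $u_S$ depends only on $z_O$.*

In particular, suppose that a positive fraction of subjects report only the always-observed variables. Then all limiting imputations ignore every other variable.

**Remark 1:** For $\alpha=0$, we have $d^*=\max_S\ell(S)$, which is at most the size of the largest unlabelled pattern. Thus (C3) is weaker than the bandwidth conditions of Lan et al. (2022). The limit does not depend on the bandwidth sequence, so Theorem 1 also covers any data-driven choice among finitely many sequences satisfying (C3).

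### *2.3. Consistent weights*

Suppose that $Z$ has a continuous positive density $f$. By MAR we mean $P(D=S\mid Z)=\rho_S(Z_S)$ with each $\rho_S$ continuous and positive, and by MCAR we mean that the $\rho_S$ are constant. In both cases the best imputation under squared loss is $m_S=E(X_j\mid Z_S)$.

Call the weights *MCAR-valid* if $u_S=m_S$ for every $S\in\mathcal D_0$ and every MCAR law with pattern family $\mathcal D$. Define *MAR-valid* likewise. By Theorem 1, validity is equivalent to mean-square consistency under all such laws.

**Theorem 2.** *(i) The weights (2.1) are MCAR-valid if and only if, for every $S\in\mathcal D_0$, we have $\delta_{SS}<2$ and every donor pattern of $S$ contains $S$.*

*(ii) They are MAR-valid if and only if, in addition, $b_{ST}=b_{ST'}$ for all $S\in\mathcal D_0$ and $T,T'\in\mathcal D$ with $T\cap T'\not\subseteq S$.*

**Corollary 2.** *(a) For $\alpha\le1$, the $\alpha$-weights are MCAR-valid if and only if there is exactly one unlabelled pattern and it is contained in every pattern.*

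*(b) For $\alpha>1$, they are MCAR-valid if and only if every unlabelled pattern is contained in a labelled one. Otherwise some $m_S$ is not identified.*

*(c) Suppose that the complete pattern belongs to $\mathcal D$. Some weights (2.1) are MAR-valid if and only if $S\subseteq T$ or $T\subseteq S$ for all $S\in\mathcal D_0$ and $T\in\mathcal D$. In that case the $\alpha$-weights are MAR-valid for every $\alpha>1$.*

The normalizing constant cancels in ordinary kernel regression, but here it determines what is estimated. In case (b), the convergence is also uniform over subjects.

**Theorem 3.** *Assume (C1)–(C2), and use the $\alpha$-weights with $\alpha>1$. Suppose that every unlabelled pattern is contained in a labelled one and that the $u_S$ are Lipschitz. Let $d=\max_{S\in\mathcal D_0}|S|$. If $h\to0$ and $nh^d/\log n\to\infty$, then*

$$
\max_i\big|\hat X_i-u_{D_i}(Z_i)\big|=O_p\Big\{h+h^{\alpha-1}+\Big(\frac{\log n}{nh^d}\Big)^{1/2}\Big\}.
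$$

With $\alpha=2$ and $h\asymp(\log n/n)^{1/(d+2)}$, this is the usual optimal uniform rate for Lipschitz regression (Stone, 1982).

**Remark 2:** In case (b), equation (2.6) borrows from all strict supersets of $S$. This is a restriction of the pattern-graph type studied by Chen (2022). For monotone patterns it is the available-case restriction, whose equivalence to MAR is due to Molenberghs et al. (1998). The necessity in (c) concerns the weights (2.1) only; see Zou et al. (2026) for a likelihood approach to non-monotone MAR.

## 3. ILLUSTRATIVE DESIGNS

Throughout this section $\alpha=0$, unless stated otherwise.

### *3.1. Two incomplete sources*

Let $A$ and $B$ be disjoint sets of $r\ge1$ covariates, neither containing $j$. Consider

$$
S_1=\{0\}\cup A,\qquad S_2=\{0\}\cup B,\qquad S_3=\{0,j\}\cup A\cup B,
$$

occurring completely at random with probabilities $\rho_1,\rho_2,\rho_3$. Take $c_k=1$. The two unlabelled patterns have level $r+1$ and form one cluster, with core $\{0\}$ and depth $r$. Hence $u_{S_1}=u_{S_2}=g(y)$.

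Write $f_S$ for a marginal density and let $W=\rho_3\{\rho_1f_{S_1}(Z_{S_1})+\rho_2f_{S_2}(Z_{S_2})\}$. Then (2.5) gives the following limits.

| Block size | Limit $g$ |
|---|---|
| $r=1$ | $E(WX_j\mid Y)/E(W\mid Y)$ |
| $r=2$ | the minimizer of $E[W\{X_j-g(Y)\}^2]+\sigma_0^2\rho_1\rho_2\int (g')^2f_Y^2$ |
| $r\ge3$ | the constant $E(WX_j)/E(W)$ |

For instance, take $f(z)=1+(z_j-1/2)\cos(\pi z_0)$. The two blocks are then pure noise, and the best imputation is $1/2+\cos(\pi y)/12$. The limit is $1/2+\theta\cos(\pi y)/12$, where

$$
\theta=1,\qquad \theta=\frac{\rho_3(\rho_1+\rho_2)}{\rho_3(\rho_1+\rho_2)+\pi^2\sigma_0^2\rho_1\rho_2},\qquad\theta=0
$$

in the three cases. Three irrelevant variables per source thus erase the signal, even if 99% of the subjects are complete. By Corollary 2(a), discarding the subjects with pattern $S_2$ restores consistency for $S_1$.

### *3.2. The pattern families of Lan et al. (2022)*

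We consider these families for variables satisfying (C1). Their simulation has three blocks of three covariates. Its seven patterns consist of $O=\{0,10\}$ together with a nonempty union of blocks. Every unlabelled pattern meets the single-block pattern containing $j$ exactly in $O$. Hence all finite levels equal two, and the complete pattern is never a donor. Under MCAR, the equations (2.6) are solved by

$$
u_S=E(X_j\mid Y,X_{10}).
$$

The three or six further covariates recorded for the subject do not enter the limit.

In their consumer finance example, $O$ consists of the response and the two e-shopping variables, and $O$ is itself a pattern. Any two other patterns also share the credit card variables. Thus all finite levels equal three, and $\mathcal A_S=\{O\}$ for every unlabelled $S\ne O$. Equation (2.6) gives $u_S=u_O$, and then, for any missing mechanism,

$$
u_O=E(X_j\mid Z_O,\ j\in D).
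$$

In both families some pair of unlabelled patterns attains the smallest exponent. Such a pair keeps a non-vanishing share of the weight, so their Condition (C4) fails. Both families contain the complete pattern, so $\alpha=2$ is MCAR-valid for both.

## 4. CONCLUDING REMARKS

We have determined the limit of SSI for arbitrary pattern families and characterized the weights (2.1) that recover the conditional means. The levels, cores and depths can be computed from the list of patterns, so the loss of information can be diagnosed before any imputation is made.

The results concern bounded continuous variables and vanishing bandwidths. They do not contradict good performance in moderate samples, where the selected bandwidth may be large. Three questions remain open: a rate of convergence in Theorem 1 for clusters of positive depth, the extension to unbounded and mixed covariates, and the limit of the sequential version of SSI.

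## SUPPLEMENTARY MATERIAL

### Appendix A: Technical Conditions

**(C1)** The subjects are independent and identically distributed. For each $S\in\mathcal D$, the density $q_S$ is continuous and positive on $[0,1]^S$.

**(C2)** Each $K_k$ is a symmetric probability density with $K_k(t)\le C\exp(-|t|/C)$ for some $C<\infty$.

**(C3)** The bandwidth $h=h_n$ is deterministic, $h\to0$, and $nh^{d^*}\to\infty$.

Condition (C1) involves only the observed data, so it allows non-ignorable missingness. Condition (C2) includes the Gaussian kernel and bounded kernels with compact support. Below, $C$ denotes a constant that does not depend on $n$.

### Appendix B: Proof of Theorem 1

Let $\ell(S)=\lambda$, and take a path attaining the minimum in the definition of $\ell(S)$. All its patterns have level at most $\lambda$. Stop it at the first pattern of level below $\lambda$, and call the result an *exit path*. Each of its steps is a pair of level $\lambda$ with nonnegative gap.

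**Step 1: Existence and uniqueness.** The admissible families at level $\lambda$ form a Hilbert space, with one factor $L^2$, $H^1$ or $\mathbb R$ for each cluster. On this space $\mathcal E_\lambda$ is a continuous quadratic functional. Its homogeneous part is obtained by setting the lower levels to zero, so let $v$ be admissible and zero at those levels. By (C1),

$$
\|v_S\|_{L^2}\le C\{\mathcal J_{ST}(v)^{1/2}+\|v_T\|_{L^2}\}.
$$

Along an exit path, each $\mathcal J_{ST}(v)$ either vanishes, if the gap is positive, or appears in (2.5). Hence $\|v_S\|_{L^2}^2\le C\mathcal E_\lambda(v)$. A cluster of depth two contains a pair of gap two, whose term in (2.5) controls $\|\nabla g\|_{L^2}^2$. The homogeneous part is therefore coercive, and the Lax–Milgram theorem gives a unique minimizer.

Fix polynomial families $\phi^m$, $m\ge1$, that equal $z_j$ on $\mathcal D_1$, are admissible at every finite level, and converge to $u$ in these Hilbert spaces.

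**Step 2: Kernel sums.** Let $N_S=\{i:D_i=S\}$ and $\|v\|_S^2=n^{-1}\sum_{i\in N_S}v_i^2$. We identify a family $\phi$ with the vector having entries $\phi_{D_i}(Z_i)$. For a pair $(S,T)$ and points $z\in[0,1]^S$, $z'\in[0,1]^T$, write

$$
J=S\cap T,\quad t=\frac{z_J-z'_J}h,\quad K_J(t)=\prod_{k\in J}K_k(t_k),\quad\kappa(z,z')=h^{-|J|}K_J(t).
$$

Define

$$
\langle\psi\rangle=\frac1{n^2}\sum_{i\in N_S}\sum_{i'\in N_T\setminus\{i\}}\kappa(Z_i,Z_{i'})\psi_{ii'},
\qquad Q_{ST}(v)=\langle(v_i-v_{i'})^2\rangle,
$$

where $\psi_{ii'}=\psi(Z_i,Z_{i'})$ if $\psi$ is a function. For every pair, $E\langle1\rangle\le C$.

**Lemma 1.** *Let $s\in\{0,1\}$, and let $\psi_h$ be deterministic with $|\psi_h(z,z')|\le Ch^{-s}(1+|t|^2)$. Suppose that $nh^{|J|+2s}\to\infty$ and that the row function $r_h(z)=\int\kappa\psi_hq_T\,dz'$ converges to $r$ in $L^1$. Then*

$$
\frac1n\sum_{i\in N_S}\Big|\frac1n\sum_{i'\in N_T\setminus\{i\}}(\kappa\psi_h)(Z_i,Z_{i'})-r(Z_i)\Big|\to_p0,
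$$

*and hence $\langle\psi_h\rangle\to_p\int rq_S$. The analogous statement holds for the column function $\int\kappa\psi_hq_S\,dz$.*

*Proof.* Given subject $i$, the inner average has mean $(1-n^{-1})r_h(Z_i)$ and variance at most $C/(nh^{|J|+2s})$. The displayed quantity therefore has expectation at most $C(nh^{|J|+2s})^{-1/2}+\int|(1-n^{-1})r_h-r|q_S$, which tends to zero. The second claim follows from the law of large numbers. ∎

By (C3), the lemma is available with $s=0$ when $\delta_{ST}\ge0$, and with $s=1$ when $\delta_{ST}\ge2$.

Let $\delta_{ST}\ge0$. For $\psi_h=1$, the row limit $\int q_T\,dz_{T\setminus S}$ is bounded above and away from zero, and so is the column limit. Thus, for any possibly random vectors $v$ with entries bounded uniformly in $n$,

$$
C^{-1}\|v\|_S^2-o_p(1)\le\langle v_i^2\rangle\le C\|v\|_S^2+o_p(1),
$$

and likewise for $\langle v_{i'}^2\rangle$ and $\|v\|_T^2$. The triangle inequality gives

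$$
Q_{ST}(v)^{1/2}\le C(\|v\|_S+\|v\|_T)+o_p(1), \tag{B.1}
$$

$$
\|v\|_S\le C\{Q_{ST}(v)^{1/2}+\|v\|_T\}+o_p(1), \tag{B.2}
$$

where $C$ does not depend on the bound on $v$.

Next apply Lemma 1, with $s=0$, to $\{\phi^m_S(z)-\phi^m_T(z')\}^2$. When $\delta_{ST}>0$, this function is at most a constant times $h^2|t|^2$, so we may also divide it by $h^2$. Substituting $z'_J=z_J-ht$ and using dominated convergence, we obtain

$$
Q_{ST}(\phi^m)\to_p\mathcal J_{ST}(\phi^m)\ \text{ if }\delta_{ST}=0,\qquad
h^{-2}Q_{ST}(\phi^m)\to_p\mathcal G_{ST}(\phi^m)\ \text{ if }\delta_{ST}>0. \tag{B.3}
$$

**Step 3: Weak limits and lower bounds.** The test functions $\xi$ below range over a countable $C^1$-dense subset of $C_c^\infty((0,1)^{S\cup T})$ and are extended by zero. The proof then uses only countably many convergences in probability. Each comes from Lemma 1, the law of large numbers, or $E\langle1\rangle\le C$, and none involves $\hat X$.

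Given any subsequence, pass to a further one along which all of them hold almost surely, and fix such an outcome. The measure with mass $\hat X_i/n$ at $Z_i$, $i\in N_S$, lies between zero and the empirical measure of $N_S$, which converges weakly to $q_S\,dz$. Hence every remaining subsequence has a further one along which, for all $S$ and all continuous $\varphi$,

$$
\frac1n\sum_{i\in N_S}\hat X_i\varphi(Z_i)\to\int\bar u_S\varphi q_S,\qquad0\le\bar u_S\le1. \tag{B.4}
$$

It suffices to prove $\|\hat X-u\|_S\to0$ along any such sequence. All limits in $n$ are now taken along it.

**Lemma 2.** *(a) If $\delta_{ST}\ge0$, then $\liminf Q_{ST}(\hat X)\ge\mathcal J_{ST}(\bar u)$.*

*(b) Suppose that $\delta_{ST}\ge2$ and $\bar u_S=\bar u_T=g(z_I)$, where $I$ is the core of their cluster. If $L=\liminf h^{-2}Q_{ST}(\hat X)$ is finite, then $g\in H^1$ and $L\ge\mathcal G_{ST}(\bar u)$.*

*Proof.* Let $x=(z_{S\setminus T},z')\in[0,1]^{S\cup T}$ and $\Delta_{ii'}=\hat X_i-\hat X_{i'}$.

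For (a), take $\psi=\xi(x)/\{q_S(z)q_T(z')\}$. Its row and column functions converge uniformly to the continuous functions $q_S^{-1}\int\xi\,dz_{T\setminus S}$ and $q_T^{-1}\int\xi\,dz_{S\setminus T}$. Since $\Delta^2\ge2\Delta\psi-\psi^2$ and $\hat X$ is bounded, Lemma 1 and (B.4) give

$$
\liminf Q_{ST}(\hat X)\ge\int\Big\{2(\bar u_S-\bar u_T)\xi-\frac{\xi^2}{q_Sq_T}\Big\}.
$$

The supremum over $\xi$ is $\mathcal J_{ST}(\bar u)$.

For (b), take $\psi=\sum_{k\in I}t_k\xi_k(x)/\{q_S(z)q_T(z')\}$, and use $h^{-2}\Delta^2\ge2\Delta\psi/h-\psi^2$. The row function of $\psi/h$ is

$$
\frac1{q_S(z)}\sum_{k\in I}\int\!\!\int_{\mathbb R^J}K_J(t)\frac{t_k}h\,\xi_k(z_{S\setminus T},z_J-ht,z_{T\setminus S})\,dt\,dz_{T\setminus S}.
$$

By symmetry of the kernels and Taylor's theorem, it converges uniformly to $-q_S^{-1}\sum_k\sigma_k^2\int\partial_k\xi_k\,dz_{T\setminus S}$.

In the column function, $x$ does not involve $z_J$. The $k$th term therefore contains the factor

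$$
h^{-1}\int_{\{t:\,z'_J+ht\in[0,1]^J\}}t_kK_J(t)\,dt.
$$

The integral over all of $\mathbb R^J$ is zero, and on the support of $\xi_k$ the point $z'_J$ is bounded away from the boundary. By (C2), the column function tends uniformly to zero.

Apply Lemma 1 to $\psi/h$ with $s=1$ and to $\psi^2$ with $s=0$. Together with (B.4), this yields

$$
L\ge\sum_{k\in I}\sigma_k^2\int\Big\{-2g\,\partial_k\xi_k-\frac{\xi_k^2}{q_Sq_T}\Big\}.
$$

By density this holds for all smooth compactly supported $\xi_k$. Since $L<\infty$, rescaling $\xi_k$ shows that $\xi_k\mapsto\int g\,\partial_k\xi_k$ is bounded in the $L^2$ norm. Hence $\partial_kg\in L^2$, and the supremum of the right side is $\mathcal G_{ST}(\bar u)$. ∎

**Step 4: Convergence of the energies.** We use induction on the level. Fix a finite level $\lambda$, and assume that $\|\hat X-u\|_T\to0$ whenever $\ell(T)<\lambda$. This holds trivially for labelled patterns. By the law of large numbers for $u_T$ times a monomial, it implies $\bar u_T=u_T$ at these levels.

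Let $\mathcal P$ be the set of ordered pairs with at least one member of level $\lambda$, and define

$$
F_n(v)=\sum_{(S,T)\in\mathcal P}c_{ST}h^{\gamma_{ST}-\lambda}Q_{ST}(v).
$$

Let $v^m$ equal $\phi^m$ on subjects of level $\lambda$ and $\hat X$ on all other subjects. By (2.2) and the symmetry of the weights, the cross term in the expansion of $F_n$ about $\hat X$ vanishes. Therefore

$$
F_n(v^m)=F_n(\hat X)+F_n(v^m-\hat X). \tag{B.5}
$$

We first bound $F_n(v^m)$. Pairs with $\gamma_{ST}>\lambda$ contribute $o(1)$, since $v^m$ is bounded and $h^{\gamma_{ST}-\lambda}\langle1\rangle\to0$. By (2.3), the other pairs in $\mathcal P$ are exactly those with $\ell_{ST}=\lambda$ and $\delta_{ST}\ge0$. They carry the factor $h^{-\delta_{ST}}$, and there are four cases.

1. If $\delta_{ST}=0$, then (B.1), (B.3) and the induction hypothesis give
$$
\limsup_nQ_{ST}(v^m)^{1/2}\le\mathcal J_{ST}(\phi^m)^{1/2}+C\sum_{\ell(T')<\lambda}\|u_{T'}-\phi^m_{T'}\|_{L^2}.
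$$
2. If $0<\delta_{ST}<2$, the contribution is $O(h^{2-\delta_{ST}})=o(1)$ by (B.3).
3. If $\delta_{ST}=2$, it converges to $c_{ST}\mathcal G_{ST}(\phi^m)$.
4. If $\delta_{ST}>2$, it is zero, because $\phi^m$ is constant on the cluster.

Consequently,

$$
\limsup_m\limsup_nF_n(v^m)\le\mathcal E_\lambda(u). \tag{B.6}
$$

By (B.5), $F_n(\hat X)$ is bounded. Thus $Q_{ST}(\hat X)=O(h^{\delta_{ST}})$ for every pair of level $\lambda$ with positive gap, and Lemma 2(a) gives $\mathcal J_{ST}(\bar u)=0$. All the $\bar u_S$ in a cluster therefore agree almost everywhere as functions on $[0,1]^{p+1}$. Each coordinate outside the core is absent from some member, so the common function is unchanged by integrating out that coordinate. It is therefore of the form $g(z_I)$.

If the depth is two, Lemma 2(b) gives $g\in H^1$. If the depth exceeds two, it applies with $L=0$ and shows that $g$ is constant. Hence $\bar u$ is admissible at level $\lambda$. Keeping only the pairs of gap zero or two, and using Lemma 2 and the minimality of $u$, we get

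$$
\liminf_nF_n(\hat X)\ge\mathcal E_\lambda(\bar u)\ge\mathcal E_\lambda(u). \tag{B.7}
$$

**Step 5: Mean-square convergence.** By (B.5)–(B.7), $\epsilon_m=\limsup_nF_n(v^m-\hat X)$ tends to zero as $m\to\infty$. Let $\ell(S)=\lambda$. Each step of an exit path from $S$ appears in $F_n$ with a coefficient bounded away from zero, and $v^m-\hat X$ vanishes on the last pattern. Repeated use of (B.2) gives $\limsup_n\|v^m-\hat X\|_S\le C\epsilon_m^{1/2}$, with $C$ independent of $m$. Hence

$$
\limsup_n\|\hat X-u\|_S\le C\epsilon_m^{1/2}+C\|\phi^m_S-u_S\|_{L^2}.
$$

Letting $m\to\infty$ completes the induction. ∎

### Appendix C: Proofs of Theorem 2 and the Corollaries

Under MAR, $q_S=\rho_Sf_S$. For labelled $T$, we have $m_T=z_j=u_T$.

**Sufficiency in Theorem 2.** Assume the condition in (i), and let $T\in\mathcal A_S$. By (2.3), $\ell(T)\le\ell(S)$. Equality would give $S\in\mathcal A_T$, so that each of two distinct patterns would contain the other. Hence $\ell(T)<\ell(S)$. All clusters are therefore singletons of depth less than two, and (2.6) is a recursion over the levels.

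Put $B_S=\sum_Tb_{ST}\rho_T(Z_T)$. If $u_T=m_T$ for all $T\in\mathcal A_S$, then, because these patterns contain $S$, equation (2.6) becomes

$$
u_S=\frac{E(X_jB_S\mid Z_S)}{E(B_S\mid Z_S)}. \tag{C.1}
$$

Under MCAR, $B_S$ is constant, so $u_S=m_S$ by induction.

Now assume also the condition in (ii), and fix $k\notin S$. All patterns containing $k$ have the same coefficient $b_{ST}=b$; take $b=0$ if there are none. Since $\sum_T\rho_T=1$,

$$
B_S=b+\sum_{T\not\ni k}(b_{ST}-b)\rho_T(Z_T),
$$

which does not involve $Z_k$. Thus $B_S$ is a function of $Z_S$, and again $u_S=m_S$.

**Necessity in (i).** Fix $S\in\mathcal D_0$, and take an MCAR law with

$$
f(z)=1+(z_j-1/2)\chi(z_S),\qquad\chi(z_S)=\prod_{k\in S}\cos(\pi z_k). \tag{C.2}
$$

Then $f_S=1$ and $m_S=1/2+\chi/12$, which is not a function of any proper subset of the coordinates in $S$. By validity and (2.4), the cluster of $S$ has core $S$ and depth at most two. This holds for every $S$, so all clusters are singletons.

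Differentiate $\mathcal E_{\ell(S)}$ at $u=m$, in the direction that equals $\chi$ on $S$ and zero elsewhere. This gives

$$
2\sum_Tb_{ST}\int(m_S-m_T)\chi\,q_Sq_T+\mathbf 1(\delta_{SS}=2)\frac{c_{SS}}{12}\mathcal G_{SS}(\chi)=0.
$$

If $T\supseteq S$, the integral vanishes by the tower property. Otherwise $f_T=1$ and $\int m_T\,dz_{T\setminus S}=1/2$, so it equals $\rho_S\rho_T\int\chi^2/12>0$. Also $\mathcal G_{SS}(\chi)>0$. Hence every donor pattern contains $S$, and $\delta_{SS}\ne2$.

**Necessity in (ii).** MAR-valid weights are MCAR-valid, so (C.1) holds. Suppose that $k\in(T\cap T')\setminus S$ and $b_{ST}\ne b_{ST'}$. With $M=|\mathcal D|$, set

$$
\rho_T=(1/2+z_k)/M,\qquad\rho_{T'}=(3/2-z_k)/M,
$$

and give every other pattern probability $1/M$. This mechanism is MAR, and $B_S$ is a nonconstant affine function of $Z_k$. Validity and (C.1) force $\operatorname{cov}(X_j,Z_k\mid Z_S)=0$ for every $f$. If $k=j$, this fails for $f=1$. If $k\ne j$, it fails for $f=1+(z_j-1/2)(z_k-1/2)$. ∎

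**Proof of Corollary 1.** The exponent $\gamma_{ST}=(1-\alpha)|O|$ is the smallest possible. If $\ell(S)$ exceeds it, then $T$ lies in the cluster of $S$, whose core is therefore $O$. Otherwise $\{S\}$ is a cluster of depth at most zero, and all its donor patterns meet $S$ in $O$. The claim then follows from (2.6). ∎

**Proof of Corollary 2.** For (a), assume validity and let $S\in\mathcal D_0$. Some donor pattern contains $S$, so $\ell(S)\ge(1-\alpha)|S|\ge\gamma_{ST}$ for every $T$. Every other pattern is thus a donor and contains $S$. At most one pattern has this property. Conversely, if the only unlabelled pattern $S$ is contained in all patterns, then $\ell(S)=(1-\alpha)|S|$ and $\delta_{SS}=0$, so Theorem 2(i) applies.

For (b), we have $\gamma_{ST}\ge(1-\alpha)|S|$, with equality exactly when $T\supseteq S$. If $S$ has a labelled superset, it follows that

$$
\ell(S)=(1-\alpha)|S|,\qquad\delta_{SS}=0,\qquad\mathcal A_S=\{T:T\supsetneq S\}. \tag{C.3}
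$$

When this holds for every $S\in\mathcal D_0$, Theorem 2(i) gives validity. If some $S$ has no labelled superset, then (C.2) and the uniform density have the same marginal on every pattern but different $m_S$.

For (c), let $F$ be the complete pattern and let the weights be MAR-valid. Theorem 2(ii) gives $b_{ST}=b_{SF}$ for all $T\not\subseteq S$. This common value is positive, because $\mathcal A_S$ is nonempty and consists of strict supersets of $S$. Hence every $T\not\subseteq S$ is a donor and contains $S$. Conversely, under the nesting condition and for $\alpha>1$, (C.3) gives $b_{ST}=\prod_{k\in S}c_k$ for all $T\not\subseteq S$. Theorem 2(ii) then applies. ∎

### Appendix D: Proof of Theorem 3

By (C.3), all clusters are singletons of depth zero, so (2.6) holds and $0\le u_S\le1$. For $i\in N_S$ with $S\in\mathcal D_0$, and $i'\in N_T$, put

$$
\tilde a_{ii'}=n^{-1}h^{(\alpha-1)|S|}a_{ii'}=n^{-1}c_{ST}h^{(\alpha-1)|S\setminus T|}\kappa(Z_i,Z_{i'}).
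$$

Let $u_i=u_{D_i}(Z_i)$ and $e_i=\hat X_i-u_i$. Then $e$ vanishes on labelled subjects, and (2.2) gives

$$
\sum_{i'\ne i}\tilde a_{ii'}(e_i-e_{i'})=R_i,\qquad R_i=\sum_{i'\ne i}\tilde a_{ii'}(u_{i'}-u_i). \tag{D.1}
$$

Condition on subject $i$. Patterns $T\not\supseteq S$ contribute $O(h^{\alpha-1})$ to the mean of $R_i$. In the total contribution of the patterns $T\supseteq S$, equation (2.6) at the point $z'_S$ lets us replace $u_T(z')$ by $u_S(z'_S)$. That contribution is therefore $O(h)$, since $u_S$ is Lipschitz.

The summands of $R_i$ are conditionally independent. Each is bounded by $C/(nh^d)$, and their variances sum to at most $C/(nh^d)$. Bernstein's inequality and a union bound give

$$
\max_i|R_i|=O_p\big[h+h^{\alpha-1}+\{\log n/(nh^d)\}^{1/2}\big].
$$

Let $s_i$ be the sum of $\tilde a_{ii'}$ over labelled $i'$. Its conditional mean is bounded below uniformly, by (C1), the existence of a labelled superset of $S$, and $\int_0^{1/(2h)}K_k\to1/2$. The same concentration bound shows that $\min_is_i\ge c$ for some $c>0$, with probability tending to one.

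Finally, take an unlabelled $i$ that maximizes $|e_i|$. All terms on the left of (D.1) then have the same sign, so $s_i|e_i|\le|R_i|$. Combining the last two bounds proves the theorem. ∎
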